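\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dtv}{d_{TV}}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{Langevin-Simulated Annealing with multiplicative noise and discrete innovations: convergence in total variation}
\author{Claude}
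\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With Gaussian innovations, the Euler scheme of the Langevin-Simulated Annealing equation approaches the Gibbs measure of the current temperature in total variation. We ask whether this remains true when the innovations are coin flips, so that only the initial condition has a density. Under a H\"ormander condition on the tangent process, we prove that it does, in every dimension, for every initial density and for every admissible step sequence $\gamma_n=O(n^{-\eta})$ with $\eta>1/2$. The rate is polynomial for Gaussian or uniform initializations. Some condition is needed, since convergence can fail for a quadratic potential with additive noise. For analytic coefficients in dimension one, this is the only exception. In higher dimension, an arbitrarily small multiplicative perturbation of the noise, independent of the potential, ensures convergence.
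\end{abstract}

\textbf{\textit{MSC Classification--}} 62L20, 65C30, 60H35, 60H07

\section{Introduction}

Langevin-Simulated Annealing looks for the minimum of a potential $V:\R^d\to(0,\infty)$ by adding a slowly vanishing noise to the gradient descent \cite{GM}. When the noise is shaped by a matrix field $\sigma$, the dynamics is
\begin{equation}\label{eq:Y}
dY_t=b_{a(t)}(Y_t)dt+a(t)\sigma(Y_t)dW_t,\qquad a(t)=\frac{A}{\sqrt{\log(t+e)}}.
\end{equation}
Here $b_a$ is $-\sigma\sigma^\top\nabla V$ plus a correction which makes the Gibbs measure $\nu_a\propto e^{-2V/a^2}$ invariant for frozen $a$. Bras and Pag\`es proved that, for large $A$, both $Y_t$ and its Euler-Maruyama scheme $\bar Y_t$ with decreasing steps approach $\nu_{a(t)}$, first in Wasserstein distance \cite{BP1} and then in total variation \cite{BP2}. The passage to total variation uses the Gaussian density of the increments of the scheme.

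For convergence in law, the Gaussian increments of such schemes can classically be replaced by variables with the same first moments, for instance random signs \cite{LP,BBC}. The objective of this paper is to decide \emph{whether the convergence in total variation survives this replacement}. From a fixed starting point it cannot, as the law of the scheme is then atomic. We therefore draw the starting point from a density, as is commonly done in Machine Learning.

This does not settle the question. The dynamics contracts near the minima, so that at time $t$ the initial density only blurs the law at a scale $e^{-ct}$, far below the size of a step. We show that convergence may indeed fail, even from a Gaussian initial law, when $V$ is quadratic and $\sigma$ is constant. Our main result is that it holds as soon as the tangent process of \eqref{eq:Y} satisfies a bracket condition. This condition can be enforced through $\sigma$ alone, which gives the multiplicative noise a qualitative advantage over the additive one.

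\medskip

The total variation bounds for Euler-type schemes that we know of draw their regularity from the innovations. These are Gaussian in \cite{BT,PP,BP2}, have a density in \cite{KM}, and dominate the Lebesgue measure on a ball in \cite{BR,Rey}. The last paper covers time-inhomogeneous and hypoelliptic coefficients. None of these assumptions allows a discrete law. With random signs, a quadratic potential, and constant step and temperature, the invariant law of the scheme is a Bernoulli convolution. It is singular for some arithmetic values of the parameter \cite{Erd} and absolutely continuous for almost every value in the overlapping range \cite{Sol}. Our counterexample is a resonance in the spirit of \cite{Erd}, whereas our positive result has no exceptional set of steps.

The idea that the fluctuations of the derivative of a nonlinear system destroy resonances comes from smooth dynamics and fractal geometry, see \cite{Dol,ARW}. Bracket conditions on the tangent process, and its comparison with the two-point motion near the diagonal, appear in \cite{BS}.

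\medskip

The proof has three steps. First, a maximum principle shows that the density of the scheme stays below a constant multiple of the density of \eqref{eq:Y}, up to a negligible term. Next, we run two copies of the scheme with the same innovations. Using the domino decomposition of \cite{BT,PP,BP1}, we show that their joint law is close to that of the tangent process, and that it forgets the order of magnitude of their initial distance. Finally, we deduce from Plancherel's identity that a bounded function, composed with the flow of the scheme, has almost no energy in an exponentially wide band of frequencies. This allows us to smooth the law of the scheme at an intermediate time while hardly changing its final law. Integration by parts on the Wiener space is only ever applied to diffusions.

Section \ref{sec:main} contains the assumptions and the results. Section \ref{sec:sde} collects bounds on the diffusion. The three steps above are carried out in Sections \ref{sec:dom}, \ref{sec:two} and \ref{sec:proof}. Section \ref{sec:ex} treats the examples and the counterexample.

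\bigskip

\textsc{Notations}

We write $x\cdot y$ for the inner product, $\jp{x}=(1+|x|^2)^{1/2}$, and $\B_R$ for the closed ball of radius $R$ centred at $0$. Densities are identified with measures. The total mass of $|\mu|$ is $\|\mu\|_1$, and $\dtv(\mu,\mu')=\|\mu-\mu'\|_1\in[0,2]$ for probability measures. The norm of the Sobolev space $W^{k,1}$ is $\|\cdot\|_{k,1}$. A Markov kernel $P$ acts on functions by $Pf$ and on measures by $\mu P$.

A probability density is called \emph{regular} if it has bounded variation and is $O(\jp{x}^{-q})$ for every $q$. Gaussian densities and uniform densities on cubes are regular.

The positive constants $C$ and $c$, which also appear as exponents, vary from one occurrence to the next. They may depend on the data and on the parameters fixed in each statement, but never on time.

\section{Assumptions and main results}\label{sec:main}

\subsection{Assumptions}\label{sec:ass}

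Let $V:\R^d\to(0,\infty)$ and $\sigma:\R^d\to\mathcal M_d(\R)$ be $\mathcal C^\infty$. We denote by $\sigma_1,\dots,\sigma_d$ the columns of $\sigma$ and set $D=\sigma\sigma^\top$. We assume that $\sigma$ is bounded together with all its derivatives, that the derivatives of $D\nabla V$ of every order $k\ge1$ are bounded, and that for some $\alpha_0>0$,
\begin{equation}\label{eq:diss}
D(x)\ge cI_d,\qquad x\cdot (D\nabla V)(x)\ge\alpha_0|x|^2-C .
\end{equation}
Following the flow of $-D\nabla V$ for one unit of time shows that $V(x)\ge c|x|^2-C$. We also assume that $\argmin(V)$ is finite and that $\nabla^2V$ is positive definite on it. We define
\[
b_a=-D\nabla V+\frac{a^2}{2}\Upsilon,\qquad \Upsilon_i=\sum_j\partial_jD_{ij},\qquad \nu_a(dx)=\mathcal Z_a e^{-2V(x)/a^2}dx ,
\]
where $\mathcal Z_a$ is the normalizing constant. The generator for frozen $a$ is $L_a=\frac{a^2}{2}e^{2V/a^2}\dv(e^{-2V/a^2}D\nabla\,\cdot\,)$. The correction term is printed as $a^2\Upsilon$ in \cite{BP2}; the factor $1/2$ is needed for $\nu_a$ to be invariant. For every neighbourhood $\mathcal U$ of $\argmin(V)$ we have
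\begin{equation}\label{eq:conc}
\nu_{a(t)}(\mathcal U^c)\le Ce^{-c/a(t)^2}\le Ct^{-c}.
\end{equation}

The steps $\gamma_n\in(0,1]$ are non-increasing, $\Gamma_n:=\gamma_1+\dots+\gamma_n\to\infty$, and $\gamma_n=O(n^{-\eta})$ for some $\eta\in(1/2,1)$. This includes $\gamma_n=\gamma_1/n$. Since $\Gamma_n=O(n^{1-\eta})$, there is $\kappa\in(0,1/4]$ such that
\begin{equation}\label{eq:kappa}
\gamma_n\le C\Gamma_n^{-1-\kappa}.
\end{equation}

The innovations $\xi_n$ are bounded i.i.d. random vectors with
\[
\E\xi_1=0,\qquad \E\xi_1\xi_1^\top=I_d,\qquad \E\xi_1^{\otimes3}=0 .
\]
The main example is the uniform law on $\{-1,1\}^d$. The gradient errors $\zeta_n$ are i.i.d. smooth random vector fields with $\E\zeta_1(x)=0$. We assume that $|\zeta_1(0)|$ and each $\|\nabla^k\zeta_1\|_\infty$, $k\ge1$, are bounded by deterministic constants. This allows $\zeta_n=0$ as well as mini-batch errors. The scheme is $\bar Y_{\Gamma_n}=F_n(\bar Y_{\Gamma_{n-1}})$, where
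\begin{equation}\label{eq:scheme}
F_n(x)=x+\gamma_n\big(b_{a(\Gamma_{n-1})}(x)+\zeta_n(x)\big)+a(\Gamma_{n-1})\sqrt{\gamma_n}\,\sigma(x)\xi_n ,
\end{equation}
and where $\bar Y_0$, $(\xi_n)$ and $(\zeta_n)$ are independent. We take $\gamma_1$ small enough that $\|\nabla F_n-I_d\|_\infty\le1/2$ for all $n$, so that each $F_n$ is a diffeomorphism. The law of $\bar Y_{\Gamma_n}$ is denoted by $\mu_n$.

\medskip

The assumptions above are in force throughout. The next two are mentioned when they are used. The first one says that the diffusion itself converges. Denoting by $P_{s,t}$ the transition kernel of \eqref{eq:Y}, it reads
\begin{equation}\label{HA}
\dtv(\delta_xP_{s,t},\nu_{a(t)})\le C\jp{x}^2t^{-c}\qquad\text{for all }x\in\R^d,\ s\ge0,\ t\ge\max(2s,1). \tag{$\mathcal H_A$}
\end{equation}
\emph{It holds whenever $A$ is large enough.} This is a variant of \cite[Theorem 2.1(a)]{BP2}, and we prove it in the Appendix.

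The second one is the bracket condition. The \emph{lift} of a vector field $U$ on $\R^d$ is the vector field $\hat U(y,v)=(U(y),\nabla U(y)v)$ on $\R^{2d}$. Lifting commutes with Lie brackets. Let $\sigma_0^a=b_a-\frac{a^2}{2}\sum_i(\nabla\sigma_i)\sigma_i$ be the Stratonovich drift, and let
\[
\mathcal B^a_0=\{\sigma_1,\dots,\sigma_d\},\qquad \mathcal B^a_{k+1}=\mathcal B_k^a\cup\big\{[U',U]:\ U\in\mathcal B^a_k,\ U'\in\{\sigma_0^a,\sigma_1,\dots,\sigma_d\}\big\}.
\]
We require that for every $R>0$ there exist $k,p\ge0$ such that, for all small enough $a>0$,
\begin{equation}\label{HT}
\sum_{U\in\mathcal B^a_k}\big(\hat U(y,v)\cdot \omega\big)^2\ge a^p|\omega|^2\qquad\text{for all }|y|\le R,\ |v|=1,\ \omega\in\R^{2d}. \tag{$\mathcal H_{\rm tan}$}
\end{equation}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Assume \eqref{HT}, and let $A$ be such that \eqref{HA} holds.
\begin{enumerate}[label=(\alph*)]
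\item If $\bar Y_0$ has a density, then $\dtv(\mu_n,\nu_{a(\Gamma_n)})\to0$. Moreover there is $\alpha>0$ such that, for every regular initial density,
\[
\dtv(\mu_n,\nu_{a(\Gamma_n)})=O(\Gamma_n^{-\alpha}).
\]
\item If $(\xi_1,\zeta_1)$ takes at most countably many values, then for every initial law,
\[
\dtv(\mu_n,\nu_{a(\Gamma_n)})\longrightarrow2\mu_0^{\rm sing}(\R^d),
\]
where $\mu_0^{\rm sing}$ is the singular part of $\mu_0$ with respect to the Lebesgue measure.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ex}
\begin{enumerate}[label=(\alph*)]
\item Assumption \eqref{HT} holds in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $d=1$, $V$ and $\sigma$ are real analytic, and $\sigma$ is not constant.
\item $d\ge2$, $V$ is arbitrary, and $\sigma(x)=\big(1+\delta e^{-|x|^2}\sum_ix_i^3\big)I_d$ for some small $\delta\ne0$.
\item $\sigma$ is constant, $V$ is real analytic, and none of the functions $x\mapsto w\cdot\nabla^2V(x)v$ with $v,w\ne0$ is constant.
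\end{enumerate}
\item Let $V(x)=V^\star+\frac h2|x-x^\star|^2$ and $\sigma=\varsigma I_d$ with $h,\varsigma>0$. Let $\zeta_n=0$ and let $\xi_n$ be uniform on $\{-1,1\}^d$. For every $A>0$, every $\eta\in(1/2,1)$ and every small $\bar\gamma>0$, there is a non-increasing step sequence with $\gamma_1\le\bar\gamma$ and $\gamma_n\sim\bar\gamma n^{-\eta}$ such that, for every Gaussian initial law,
\[
\liminf_{n\to\infty}\dtv(\mu_n,\nu_{a(\Gamma_n)})>0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $d=1$, analytic coefficients and large $A$, the answer is thus complete. The scheme driven by random signs converges in total variation for all admissible steps and all initial densities, unless $\sigma$ is constant and $V$ is quadratic, in which case it does not. For $d\ge2$ we do not claim that \eqref{HT} is necessary. The exponent $\alpha$ given by our proof is small, and we do not know whether it can be taken close to $1$, as in \cite{BP2} for Gaussian innovations and quickly decreasing steps.
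\end{remark}

\subsection{Extensions of the processes}

$\bullet$ The $\Gamma_n$ are called \emph{grid times}. We denote by $Q_n$ the kernel of $x\mapsto F_n(x)$ and we set $Q_{\Gamma_m,\Gamma_n}=Q_{m+1}\cdots Q_n$. A \emph{block} is an interval whose endpoints are grid times and whose length is in $[1,3]$. Every interval between grid times of length at least $1$ can be cut into blocks.

$\bullet$ The \emph{two-point motion} is the Markov chain with transitions $(y,v)\mapsto(F_n(y),F_n(y+v)-F_n(y))$. Its kernel between the grid times $s$ and $t$ is $\hat Q_{s,t}$.

$\bullet$ The \emph{tangent process} is $Z_t=(Y_t,v_t)$, where
\[
dv_t=\nabla b_{a(t)}(Y_t)v_t\,dt+a(t)\sum_i\nabla\sigma_i(Y_t)v_t\,dW^i_t .
\]
If $v_s\ne0$ then $v_t\neq0$ for all $t\ge s$. The kernel $\hat P_{s,t}$ of $Z$ commutes with the dilations $\Delta_\theta(y,v)=(y,\theta v)$, $\theta>0$. We write $\Delta_\theta\pi$ for the image of a measure $\pi$.

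\section{Bounds for the continuous SDE}\label{sec:sde}

By \eqref{eq:diss}, for every $p\ge2$ and $a\le A$ we have
\begin{equation}\label{eq:mom}
L_a\jp{x}^p\le-c\jp{x}^p+C,\qquad\text{hence}\qquad \E[\jp{Y_t}^p\,|\,Y_s=x]\le e^{-c(t-s)}\jp{x}^p+C .
\end{equation}
Once $a(s)\le1$, these constants do not depend on $A$.

\begin{lemma}\label{lem:conf}
For every $R_0$ there is $R$ such that, for $s$ large and $|x|\le R_0$,
\[
\PP\big(\textstyle\sup_{t\ge s}|Y_t|>R\ \big|\ Y_s=x\big)\le2s^{-2}.
\]
\end{lemma}

\begin{proof}
Let $H(t,x)=\exp(c_0(|x|^2-R^2)/a(t)^2)$. For $c_0$ small and $t$ large, \eqref{eq:diss} gives
\[
(\partial_t+L_{a(t)})H\le c_0a(t)^{-2}(C-\alpha_0|x|^2)H,
\]
with $C$ independent of $R$. For $R$ large, the right-hand side is at most $2t^{-3}$ everywhere, and $H(s,\cdot)\le s^{-2}$ on $\B_{R_0}$. Then $H(t,Y_t)+t^{-2}$ is a positive supermartingale. We conclude by the maximal inequality, since $H\ge1$ outside $\B_R$.
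\end{proof}

Let $p_{s,t}(x,\cdot)$ be the density of $\delta_xP_{s,t}$, and let $\rho_t=p_{0,t}(0,\cdot)$.

\begin{lemma}\label{lem:dens}
Fix integers $j,k,q\ge0$, $R>0$ and $\varepsilon\in(0,1/8]$. For $t$ large:
\begin{enumerate}[label=(\alph*)]
\item $|\partial_t^j\nabla^k\rho_t(x)|\le Ct^\varepsilon\jp{x}^{-q}$ for all $x$.
\item $p_{t,t+1}\ge e^{-C_R/a(t)^2}$ on $\B_R\times\B_R$, with $C_R$ independent of $A$. Moreover $\rho_t\ge t^{-C}$ on $\B_R$.
\item If $|x|\le t^\varepsilon$, $|x'-x|\le t^{-2\varepsilon}$ and $|t'-t|\le t^{-4\varepsilon}$, then
\[
|\partial_t^j\nabla^k\rho_{t'}(x')|\le Ct^{2\varepsilon(2j+k)}\big(\rho_t(x)+t^{-q}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We write $a=a(t)$.

(a) Conditionally on $Y_{t-1}$, the Malliavin derivatives of $Y_t$ have uniformly bounded moments. By ellipticity, the inverse of its Malliavin matrix has $L^p$ norms at most $Ca^{-2}$. Integration by parts \cite[Section 2.1]{Nua} gives $\partial^\beta\rho_t(x)=\E[\1_{\{Y_t\in O_x\}}H_\beta]$ with $\|H_\beta\|_{L^2}\le Ca^{-C}$, where $O_x$ is an orthant with vertex $x$ pointing away from the origin. As $|Y_t|\ge|x|$ on this event, the case $j=0$ follows from the Cauchy-Schwarz inequality and \eqref{eq:mom}. Time derivatives are given by the Fokker-Planck equation
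\begin{equation}\label{eq:FP}
\partial_tu=\dv\big(\tfrac12a(t)^2D\nabla u+uD\nabla V\big).
\end{equation}

(b) Suppose that $\delta\jp{x}\le a^2$ and $\tau\in[t,t+1]$. Around $(\tau,x)$, rescale space by $\delta$ and time by $\delta^2/a^2$. Then \eqref{eq:FP} becomes a uniformly parabolic equation in divergence form on $(-4,0]\times\B_2$, with coefficients bounded independently of $t$, $x$, $\delta$ and $A$. For non-negative solutions, the parabolic Harnack inequality \cite{AS} gives
\begin{equation}\label{eq:harnack}
\sup\big\{u(\tau',x'):\ \delta^2/a^2\le\tau-\tau'\le2\delta^2/a^2,\ |x'-x|\le\delta\big\}\le Cu(\tau,x).
\end{equation}
Let $x,y\in\B_R$. By \eqref{eq:mom}, there is a point $y_0$ in a fixed ball with $p_{t,t+1/2}(x,y_0)\ge c$. Take $\delta=c'a^2$, with $c'$ small depending on $R$. We can join $(t+1/2,y_0)$ to $(t+1,y)$ by $O(a^{-2})$ applications of \eqref{eq:harnack}, which proves the first bound. The second one follows from the Markov property and \eqref{eq:mom}, after enlarging $R$.

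(c) Let $\delta=t^{-2\varepsilon}$ and $u(\tau,z)=\rho_{t+\delta^2\tau/a^2}(x+\delta z)$ on $[-2,1]\times\B_1$. By (a), if $M$ is large then $u$ is within $t^{-q}$ of its Taylor polynomial of degree $M$ in $\mathcal C^{j+k}$ norm. All norms on polynomials of degree at most $M$ are equivalent, so
\[
\|u\|_{\mathcal C^{j+k}}\le C\Big(\sup_{[-2,-1]\times\B_1}u+t^{-q}\Big)\le C(\rho_t(x)+t^{-q})
\]
by \eqref{eq:harnack}. It remains to scale back.
\end{proof}

\begin{lemma}\label{lem:contr}
Assume \eqref{HA}. There are $\lambda,C_1>0$ such that, for $s$ large, if $Y_s$ has law $\rho_s$ and $v_s\ne0$, then
\[
\PP\big(\exists t\ge s:\ |v_t|>C_1e^{-\lambda(t-s)}|v_s|\big)\le Cs^{-c}.
\]
\end{lemma}

\begin{proof}
The function $\ell(y,v)=\frac12\log(v\cdot D(y)^{-1}v)$ differs from $\log|v|$ by a bounded quantity. By It\^o's formula, the drift of $\ell(Z_t)$ is $\Lambda(Z_t)+O(a(t)^2)$, where $\Lambda=\nabla_y\ell\cdot b_0+\nabla_v\ell\cdot(\nabla b_0)v$. The function $\Lambda$ is homogeneous of degree $0$ in $v$ and bounded by $C\jp{y}$. For $y\in\argmin(V)$,
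\[
\Lambda(y,v)=-\frac{v\cdot\nabla^2V(y)v}{v\cdot D(y)^{-1}v}<0 .
\]
Hence there are $\lambda>0$ and a neighbourhood $\mathcal U$ of $\argmin(V)$ such that
\[
\ell(Z_t)-\ell(Z_s)\le-3\lambda(t-s)+\int_s^tX_udu+M_t,\qquad X_u=C\jp{Y_u}\1_{\{Y_u\notin\mathcal U\}}.
\]
Here $M$ is a continuous martingale with $M_s=0$, whose bracket grows at rate at most $Ca(s)^2$. By the exponential martingale inequality, $M_t\le1+\lambda(t-s)$ for all $t\geq s$, except with probability $e^{-c/a(s)^2}\le s^{-c}$.

By \eqref{HA}, \eqref{eq:conc} and \eqref{eq:mom}, we have $\E X_u\le Cu^{-c}$, where we may assume $c<1$. Thus, for $k\ge0$,
\[
\PP\Big(\int_s^{s+2^k}X_udu>\lambda2^{k-1}\Big)\le C\min(s^{-c},2^{-ck}).
\]
These probabilities sum to $O(s^{-c}\log s)$. Outside the corresponding events, $\int_s^tX_udu\le\lambda(1+t-s)$ for all $t\ge s$, and the result follows.
\end{proof}

\section{Bounds on the density of the Euler-Maruyama scheme}\label{sec:dom}

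This section uses neither \eqref{HA} nor \eqref{HT}.

\subsection{Preliminary lemmas}

For a given large $n$, let us write $\gamma=\gamma_n$, $a=a(\Gamma_{n-1})$, $S=a\sigma\xi_n$, $B=b_a+\zeta_n$, and $\Phi_h(x)=x+hS(x)+h^2B(x)$. Then $F_n=\Phi_{\sqrt\gamma}$, and $\|\nabla\Phi_h-I_d\|_\infty\le1/2$ for $0\le h\le\sqrt\gamma$.

\begin{lemma}\label{lem:step}
For $n$ large and every integrable $g$ of class $\mathcal C^4$,
\[
|gQ_n-g-\gamma L_a^*g|(x)\le C\gamma^2\jp{x}^C\,\E\int_0^1\sum_{k\le4}|\nabla^kg|\big(\Phi_{u\sqrt\gamma}^{-1}(x)\big)du .
\]
The same holds without the factor $\jp{x}^C$ for a scheme of this form, in any dimension, whose fields are bounded together with all their derivatives. In that case the left-hand side has $L^1$ norm at most $C\gamma^2\|g\|_{4,1}$.
\end{lemma}

\begin{proof}
The image of $g$ by $\Phi_h$ is $g_h=(g/\det\nabla\Phi_h)\circ\Phi_h^{-1}$, and $gQ_n=\E g_{\sqrt\gamma}$. Implicit differentiation gives $|\partial_h^4g_h(x)|\le C\jp{x}^C\sum_{k\le4}|\nabla^kg|(\Phi_h^{-1}(x))$, where the weight only comes from the growth of $B$. For a test function $f$, the moment assumptions show that the first three derivatives of $h\mapsto\E f\circ\Phi_h$ at $0$ are $0$, $2L_af$ and $0$. By duality, those of $h\mapsto\E g_h$ are $0$, $2L_a^*g$ and $0$. We conclude by Taylor's formula, and by a change of variables for the $L^1$ bound.
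\end{proof}

\begin{lemma}\label{lem:BV}
If $\mu_0$ is regular, then $\|\nabla\mu_n\|_1\le Ce^{C\Gamma_n}$.
\end{lemma}

\begin{proof}
Let $\Psi_n=F_n\circ\dots\circ F_1$ and $K_n=(\nabla\Psi_n)^{-1}$. For fixed $x$, both $K_n$ and the pair $(\nabla^2\Psi_n,\nabla\Psi_n\otimes\nabla\Psi_n)$ solve linear recursions $X_n=(I+E_n)X_{n-1}$. In each case $\|E_n\|\le C\sqrt{\gamma_n}$, and the conditional mean of $E_n$ given the past is $O(\gamma_n)$. It follows that $\E|X_n|^4\le(1+C\gamma_n)\E|X_{n-1}|^4$, and so $\sup_x\E(|K_n|+|\nabla K_n|)\le Ce^{C\Gamma_n}$. For $f\in\mathcal C^1_c$,
\[
\mu_n(\partial_if)=\E\int\sum_j\partial_j(f\circ\Psi_n)\,(K_n)_{ji}\,\mu_0\,dx .
\]
An integration by parts bounds this by $Ce^{C\Gamma_n}(1+\|\nabla\mu_0\|_1)\|f\|_\infty$.
\end{proof}

\subsection{Domination by the density of the SDE}

\begin{proposition}\label{prop:dom}
If $\mu_0$ is regular, then for $n$ large and almost every $x$,
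\[
\mu_n(x)\le C\big(\rho_{\Gamma_n}(x)+\Gamma_n^{-2}\jp{x}^{-d-1}\big).
\]
\end{proposition}

\begin{proof}
We construct a supersolution of the recursion $\mu_n=\mu_{n-1}Q_n$. We keep the above notations and set $t=\Gamma_n$.

$\bullet$ \emph{The tails.} Let $\psi(x)=\jp{x}^{-q}$. We have $\psi Q_n(x)=\E[\psi(y)/\det\nabla F_n(y)]$ with $y=F_n^{-1}(x)$. Let $y_0$ solve $y_0+\gamma B(y_0)=x$. It is independent of $\xi_n$, and
\[
y=y_0-\sqrt\gamma S(y_0)+O(a\gamma),\qquad y_0=x-\gamma B(x)+O(\gamma^2\jp{x}).
\]
Since $|\nabla^k\log\psi|\le C_q\jp{x}^{-k}$ for $k=1,2$, we obtain
\begin{align*}
\frac{\psi(y)}{\det\nabla F_n(y)}&=\psi(y_0)\Big(1-\sqrt\gamma\,(S\cdot\nabla\log\psi+\dv S)(y_0)+O(\gamma)+O_q(a\gamma)\Big),\\
\psi(y_0)&=\psi(x)\Big(1+q\gamma\,\frac{x\cdot B(x)}{\jp{x}^2}+O_q(\gamma^2)\Big),
\end{align*}
where only the terms $O_q$ depend on $q$. The term of order $\sqrt\gamma$ is centred given $\zeta_n$. Moreover $\E B=b_a$, and $x\cdot b_a(x)\le-\alpha_0\jp{x}^2/2$ outside some ball $\B_R$. We can therefore fix $q\ge d+1$ such that, for $n$ large,
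\begin{equation}\label{eq:psi}
\psi Q_n\le(1-2\gamma)\psi+C\gamma\1_{\B_R}.
\end{equation}
By Lemma \ref{lem:dens}(b), we can then fix $N\ge2$ such that $t^{-N}\1_{\B_R}\le t^{-2}\rho_t$ for large $t$.

$\bullet$ \emph{The bulk.} We claim that
\begin{equation}\label{eq:rho}
|\rho_{t-\gamma}Q_n-\rho_t|\le C\gamma^2\big(t^{\kappa/2}\rho_t+t^{-N}\psi\big).
\end{equation}
We apply Lemma \ref{lem:step}, \eqref{eq:FP} and Taylor's formula in time. They bound the left-hand side at $x$ by $C\gamma^2\jp{x}^C$ times the supremum of $|\partial_t^2\rho_{t'}(x')|+\sum_{k\le4}|\nabla^k\rho_{t'}(x')|$ over $|t'-t|\le\gamma$ and $|x'-x|\le C(\sqrt\gamma+\gamma\jp{x})$. For $|x|\le t^\varepsilon$ with $\varepsilon$ small enough, \eqref{eq:rho} follows from Lemma \ref{lem:dens}(c). For $|x|>t^\varepsilon$, it follows from Lemma \ref{lem:dens}(a). In both cases the decay exponent in that lemma is chosen large in terms of $N$, $q$ and $\varepsilon$.

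$\bullet$ \emph{Conclusion.} Let $\bar\rho_n=\rho_{\Gamma_n}+\Gamma_n^{-N}\psi$. For $n$ large we have $(1-2\gamma)(t-\gamma)^{-N}+C\gamma^2t^{-N}\le t^{-N}$. Hence \eqref{eq:psi}, \eqref{eq:rho} and \eqref{eq:kappa} give an index $n_0$ such that
\[
\bar\rho_{n-1}Q_n\le\big(1+C\gamma_n\Gamma_n^{-1-\kappa/2}\big)\bar\rho_n,\qquad n>n_0 .
\]
The product of these factors converges. The maps $F_n$ are uniformly bi-Lipschitz and $F_n(0)$ is bounded, so $\mu_{n_0}\le C\psi\le C\bar\rho_{n_0}$. Since $Q_n$ preserves order, $\mu_n\le C\bar\rho_n$ for all $n\ge n_0$.
\end{proof}

\section{Bounds in total variation for the two-point motion}\label{sec:two}

In this section we assume \eqref{HA} and \eqref{HT}, and $s$ is a large grid time.

\subsection{Bounds in short time}

For a vector field $U$ and $r\in[0,1]$, let
\[
U^{[r]}(y,w)=\Big(U(y),\ \int_0^1\nabla U(y+urw)w\,du\Big),\qquad\text{so that }U^{[0]}=\hat U .
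\]
For $r>0$, in the coordinates $z=(y,w)=(y,v/r)$, the two-point motion is the scheme \eqref{eq:scheme} with fields $b_a^{[r]}$, $\sigma_i^{[r]}$, $\zeta_n^{[r]}$. In the same coordinates, the tangent process is the diffusion with fields $b_a^{[0]}$, $\sigma_i^{[0]}$.

All these fields are bounded by $C\jp{z}$, uniformly in $r$. Along either process, the increase of $\log\jp{z}^2$ during a block $[s,s']$ is therefore at most a constant plus a martingale. For the diffusion, this martingale has bracket at most $Ca(s)^2$. For the scheme, its increments are bounded by $Ca(s)\sqrt{\gamma_n}$. In both cases it reaches a level $K$ with probability at most $e^{-cK^2/a(s)^2}$. Hence for every $R$ there is $R'$ such that both processes, started in $\B_R\subset\R^{2d}$, stay in $\B_{R'}$ during the block except with probability $s^{-2}$.

At this cost we may \emph{truncate} the processes, that is, multiply all their fields by a fixed smooth function which equals $1$ on $\B_{R'+1}$ and vanishes outside $\B_{R'+2}$. The truncated fields are bounded with all their derivatives, uniformly in $r$ and $a$.

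\begin{lemma}\label{lem:cons}
Fix $R>0$. For every block $[s,s']$, every $r\in(0,1]$ and every $g\in W^{4,1}(\R^{2d})$ supported in $\B_R$,
\[
\|(\Delta_rg)(\hat Q_{s,s'}-\hat P_{s,s'})\|_1\le C(s^{-1-\kappa}+r)\|g\|_{4,1}.
\]
For every $g\in W^{4,1}(\R^d)$ supported in $\B_R$, we have $\|g(Q_{s,s'}-P_{s,s'})\|_1\le Cs^{-1-\kappa}\|g\|_{4,1}$.
\end{lemma}

\begin{proof}
We work with the truncated processes in the coordinates $(y,w)$, and we may take $g$ smooth. Let $g_u$, $u\in[s,s']$, be the evolution of $g$ under the diffusion. It is the expectation of the image of $g$ by the stochastic flow. The derivatives of this flow and its inverse Jacobian matrix have bounded moments, uniformly in the starting point. The chain rule and a change of variables then give $\|g_u\|_{4,1}\le C\|g\|_{4,1}$.

Let $Q_n^{[r]}$ and $L_a^{[r]}$ be the one-step kernel and the generator built on the truncated fields of index $r$. We have $\|(L_a^{[r]}-L_a^{[0]})^*g_u\|_1\le Cr\|g_u\|_{2,1}$, and the forward equation gives $\|\partial_u^2g_u\|_1\le C\|g_u\|_{4,1}$. With Lemma \ref{lem:step}, this yields
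\[
\|g_{\Gamma_{n-1}}Q_n^{[r]}-g_{\Gamma_n}\|_1\le C\gamma_n(\gamma_n+r)\|g\|_{4,1}.
\]
Markov kernels contract $\|\cdot\|_1$, so the first claim follows by summing over the block and using \eqref{eq:kappa}. For the second one, multiply $g$ by a fixed smooth compactly supported density in $w$, take the first marginal and let $r\to0$.
\end{proof}

We shall use two results of Malliavin calculus. We denote by $\mathcal C_X$ the Malliavin matrix of $X$.

The first is \cite[Corollary 3.25]{KS}. Let $X$ be the value, at a time in $[1,3]$, of a homogeneous diffusion with $\mathcal C_b^\infty$ coefficients. Suppose that the Gram matrix of its H\"ormander brackets of order at most $k$, at the starting point, is at least $\upsilon I$ with $\upsilon\in(0,1]$. Then
\begin{equation}\label{eq:KS}
\|(\det\mathcal C_X)^{-1}\|_{L^p}\le C\upsilon^{-C},
\end{equation}
where $C$ depends only on $p$, $k$, the dimensions, and bounds on the starting point and on the coefficients and their derivatives.

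The second is the localized integration by parts of \cite[Section 2]{BCP}. For $\delta\in(0,1]$, there is a smooth $\Theta_\delta:\R\to[0,1]$, equal to $1$ on $[\delta,\infty)$, such that for every smooth Wiener functional $X$,
\begin{equation}\label{eq:IBP}
\big|\E[\partial^\beta f(X)\,\Theta_\delta(\det\mathcal C_X)]\big|\le C\delta^{-2|\beta|}\|f\|_\infty ,
\end{equation}
where $C$ depends only on $\beta$, the dimension and the Malliavin-Sobolev norms of $X$.

\begin{lemma}\label{lem:smooth}
Fix $R>0$ and $\varepsilon\in(0,1)$. Let $[s,s']$ and $[s',s'']$ be blocks, and let $z=(y,v)$ with $|y|\le R$ and $v\ne0$.
\begin{enumerate}[label=(\alph*)]
\item If $|v|\le1$, then $\|\delta_z\hat P_{s,s'}(\hat Q_{s',s''}-\hat P_{s',s''})\|_1\le Cs^\varepsilon(s^{-1-\kappa}+|v|)$. Moreover
\[
\|\delta_yP_{s,s'}(Q_{s',s''}-P_{s',s''})\|_1\le Cs^{\varepsilon-1-\kappa}.
\]
\item If $|\log\theta|\le s^{-\varepsilon}$, then $\|\delta_z\hat P_{s,s'}-\delta_{\Delta_\theta z}\hat P_{s,s'}\|_1\le1$.
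\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be the value at time $s'$ of the truncated tangent process started from $(y,v/|v|)$ at time $s$. Let $X^0$ be defined in the same way, with $a(\cdot)$ frozen at $a=a(s)$. At the starting point, the H\"ormander brackets of $X^0$ are the lifts of the fields of $\mathcal B^a_k$, multiplied by powers of $a$. Thus \eqref{HT} and \eqref{eq:KS} give $\|(\det\mathcal C_{X^0})^{-1}\|_{L^p}\le C(\log s)^C$ for every $p$.

Since $|a(u)-a(s)|\le C/s$ on the block, Gronwall's lemma applied to the two processes and to their Malliavin derivatives gives $\|\det\mathcal C_X-\det\mathcal C_{X^0}\|_{L^p}\le C/s$. With $\delta=s^{-\varepsilon/20}$ and $p$ large, Markov's inequality yields $\PP(\det\mathcal C_X\le\delta)\le Cs^{-2}$.

Let $g$ be the measure $f\mapsto\E[f(X)\Theta_\delta(\det\mathcal C_X)]$. It is supported in a fixed ball, and \eqref{eq:IBP} with $|\beta|\le5$ shows that it has a density in $W^{4,1}$. Using the dilation invariance of $\hat P$, we obtain
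\[
\|\delta_z\hat P_{s,s'}-\Delta_{|v|}g\|_1\le Cs^{-2},\qquad \|g\|_{4,1}\le Cs^{\varepsilon/2}.
\]
The first bound in (a) now follows from Lemma \ref{lem:cons} with $r=|v|$. The second one is obtained by taking the first marginal and letting $v\to0$. Finally, the distance in (b) is at most
\[
Cs^{-2}+\|g-\Delta_\theta g\|_1\le Cs^{-2}+C|\log\theta|\,\|g\|_{1,1}\le Cs^{-\varepsilon/2}.\qedhere
\]
\end{proof}

\subsection{Bounds in long time}

We fix a smooth even probability density $\phi$ supported in $\B_1$, whose characteristic function $\hat\phi$ is non-negative; a convolution square is suitable. We set $\phi_r=r^{-d}\phi(\cdot/r)$. We also fix a smooth compactly supported $\vartheta:\R^d\to[0,1]$ equal to $1$ near $\argmin(V)$, and define
\[
\chi=\vartheta\sqrt{\nu_{a(s)}},\qquad \pi_r(dy,dv)=\chi(y)^2\phi_r(v)\,dy\,dv .
\]
By \eqref{HA}, \eqref{eq:conc} and direct differentiation,
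\begin{equation}\label{eq:chi}
\|\chi\|_{L^2}\le1,\qquad\|\chi^2-\rho_s\|_1\le Cs^{-c},\qquad\|\nabla\chi\|_{L^2}\le C\log s,\qquad\|\chi^2\|_{4,1}\le C\log^4s .
\end{equation}
Let $t\ge2s$ be a grid time, and let $s=\tau_0<\dots<\tau_J=t$ cut $[s,t]$ into blocks. Below we run processes from initial measures of mass at most $1$, and expectations are understood accordingly.

\begin{proposition}\label{prop:long}
Uniformly in $t\ge2s$:
\begin{enumerate}[label=(\alph*)]
\item For $0<r\le s^{-1/4}$, we have $\|\pi_r\hat Q_{s,t}-\pi_r\hat P_{s,t}\|_1\le Cs^{-c}$.
\item For every sub-probability density $g$ on $\R^d$ supported in a fixed ball,
\[
\|gQ_{s,t}-gP_{s,t}\|_1\le C\big(s^{-1-\kappa}\|g\|_{4,1}+s^{-\kappa/2}\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We write $\hat P_j$ and $\hat Q_j$ for the kernels on $[\tau_j,\tau_{j+1}]$. Let $f$ be Borel with $|f|\le1$. Define $f_J=f$ and, for $j<J$, $f_j=\hat Q_jf_{j+1}$ and $\bar f_j=\hat P_jf_{j+1}$. We start the tangent process $Z$ from $\pi_r$ at time $s$. Then $\E\bar f_{J-1}(Z_{\tau_{J-1}})=\pi_r\hat P_{s,t}f$. On the other hand, Lemma \ref{lem:cons} and \eqref{eq:chi} give
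\[
|\E\bar f_0(Z_s)-\pi_r\hat Q_{s,t}f|\le Cs^{-1/4}\log^4s .
\]
Let $T$ be the first $j$ such that $Z_{\tau_j}$ is outside
\[
G_j=\big\{(y,v):\ |y|\le R,\ 0<|v|\le C_1s^{-1/4}e^{-\lambda(\tau_j-s)}\big\}.
\]
For a suitable $R$, Lemmas \ref{lem:conf} and \ref{lem:contr} together with \eqref{eq:chi} give $\PP(T\le J)\le Cs^{-c}$. For $j\le J-2$ we have
\[
\hat P_j\bar f_{j+1}-\bar f_j=\hat P_j(\hat P_{j+1}-\hat Q_{j+1})f_{j+2},
\]
which we bound on $G_j$ by Lemma \ref{lem:smooth}(a) with $\varepsilon=\kappa/2$. Stopping at $T$, we get
\[
|\E\bar f_{J-1}(Z_{\tau_{J-1}})-\E\bar f_0(Z_s)|\le2\PP(T\le J)+C\sum_j\tau_j^{\kappa/2}\big(\tau_j^{-1-\kappa}+s^{-1/4}e^{-\lambda(\tau_j-s)}\big).
\]
The sum is $O(s^{-\kappa/2})$ because $\kappa\le1/4$.

(b) We repeat this argument for $Y$ started from $g$, with $G_j=\B_R$. We use the one-point bounds of Lemmas \ref{lem:cons} and \ref{lem:smooth}(a), and Lemma \ref{lem:conf} gives $\PP(T\le J)\le2s^{-2}$.
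\end{proof}

The next result says that the tangent process forgets the size of $v_s$. Its proof is a martingale form of the overlap argument behind Mineka's criterion \cite{Min}.

\begin{proposition}\label{prop:dil}
Fix $\varepsilon\in(0,1)$. For all $r,r'>0$ and $t\ge2s$,
\[
\|\pi_r\hat P_{s,t}-\pi_{r'}\hat P_{s,t}\|_1\le C\big(1+t^\varepsilon|\log(r'/r)|\big)\big(t^{-1/2}+s^{-2}\big).
\]
\end{proposition}

\begin{proof}
By the triangle inequality, it is enough to consider $r'=\theta r$ with $|\log\theta|\le t^{-\varepsilon}$. Let $Z$ start from $\pi_r$, so that $\Delta_\theta Z$ is a tangent process started from $\pi_{r'}$. For $|f|\le1$, consider the martingales
\[
M_j=\hat P_{\tau_j,t}f(Z_{\tau_j}),\qquad M'_j=\hat P_{\tau_j,t}f(\Delta_\theta Z_{\tau_j}).
\]
Let $R$ be given by Lemma \ref{lem:conf}. On $\{|Y_{\tau_j}|\le R\}$, Lemma \ref{lem:smooth}(b) shows that the conditional laws of $Z_{\tau_{j+1}}$ and $\Delta_\theta Z_{\tau_{j+1}}$ have a common part of mass at least $1/2$. Integrating the triangle inequality against this common part gives, on this event,
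\[
\tfrac12|M_j-M_j'|\le\E\big[|M_{j+1}-M_j|+|M'_{j+1}-M'_j|\ \big|\ Z_{\tau_j}\big].
\]
Both martingales are bounded by $1$. By orthogonality of the increments, $\sum_{j<J}\E|M_{j+1}-M_j|\le\sqrt J$, and likewise for $M'$. Since $\E(M_j-M_j')$ does not depend on $j$, averaging over $j<J$ gives
\[
|\pi_r\hat P_{s,t}f-\pi_{r'}\hat P_{s,t}f|\le4J^{-1/2}+4s^{-2}.
\]
It remains to note that $J\ge t/6$.
\end{proof}

\section{Convergence of the Euler-Maruyama scheme in total variation}\label{sec:proof}

\subsection{A gap in the frequencies}

Let $t=\Gamma_n$ be large. We choose a grid time $s=\Gamma_m\in[t^{1/3},t^{1/3}+1]$ and set
\[
r_0=s^{-1/4},\qquad r_1=\exp(-s^{5/4}).
\]

\begin{proposition}\label{prop:gap}
Assume \eqref{HA} and \eqref{HT}. For every Borel function $f$ with $|f|\le1$,
\[
\big\|\chi\,\big((\phi_{r_1}-\phi_{r_0})*Q_{s,t}f\big)\big\|_{L^2}\le Cs^{-c}.
\]
\end{proposition}

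\begin{proof}
Consider the random function $u=f\circ F_n\circ\dots\circ F_{m+1}$, whose mean is $Q_{s,t}f$, and let
\[
\mathcal E(r)=\E\iint\chi(y)^2\phi_r(v)\,|u(y+v)-u(y)|^2\,dy\,dv .
\]
This is the integral of the bounded function $(y,v)\mapsto|f(y+v)-f(y)|^2$ against $\pi_r\hat Q_{s,t}$. We apply Proposition \ref{prop:long}(a) to $r_0$ and to $r_1$, and Proposition \ref{prop:dil} with $\varepsilon=1/24$. This gives
\begin{equation}\label{eq:energy}
|\mathcal E(r_0)-\mathcal E(r_1)|\le Cs^{-c}+Cs^{1/8}s^{5/4}s^{-3/2}\le Cs^{-c}.
\end{equation}

Let $w=\chi u$, and let $\mathcal Fw$ be its unitary Fourier transform. By \eqref{eq:chi},
\begin{equation}\label{eq:comm}
\|\chi(\cdot+v)-\chi\|_{L^2}\le C|v|\log s .
\end{equation}
Plancherel's identity then gives, for $r\le r_0$,
\begin{equation}\label{eq:planch}
\mathcal E(r)=2\,\E\int\big(1-\hat\phi(r\omega)\big)|\mathcal Fw(\omega)|^2d\omega+O(r\log s).
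\end{equation}
Put $p_i=\hat\phi(r_i\omega)\in[0,1]$. We have $(p_1-p_0)^2\le|p_1-p_0|=p_1-p_0+2(p_0-p_1)_+$, and
\[
(p_0-p_1)_+\le\min(p_0,1-p_1)\le C\min\Big(\frac1{r_0|\omega|},\,r_1|\omega|\Big)\le C\sqrt{r_1/r_0}.
\]
Since $\|w\|_{L^2}\le1$, it follows from \eqref{eq:planch} and \eqref{eq:energy} that
\[
\E\|(\phi_{r_1}-\phi_{r_0})*w\|_{L^2}^2\le\tfrac12\big(\mathcal E(r_0)-\mathcal E(r_1)\big)+Cr_0\log s+C\sqrt{r_1/r_0}\le Cs^{-c}.
\]
Finally, \eqref{eq:comm} gives $\|\phi_r*w-\chi(\phi_r*u)\|_{L^2}\le Cr\log s$, and we conclude by Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(a) Assume first that $\mu_0$ is regular. Let $f$ be Borel with $|f|\le1$ and let $h=Q_{s,t}f$, so that $\mu_n(f)=\mu_m(h)$. We write
\begin{align*}
\mu_n(f)-\nu_{a(t)}(f)&=\mu_m(h-\phi_{r_1}*h)+\mu_m\big((\phi_{r_1}-\phi_{r_0})*h\big)+\big((\phi_{r_0}*\mu_m)(h)-\nu_{a(t)}(f)\big)\\
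&=:I_1+I_2+I_3 .
\end{align*}
By Proposition \ref{prop:dom} and \eqref{eq:chi}, every Borel function $k$ with $0\le k\le2$ satisfies
\begin{equation}\label{eq:use}
\mu_m(k)\le C\int\chi^2k\,dx+Cs^{-c}\le C\|\chi k\|_{L^2}+Cs^{-c}.
\end{equation}

$\bullet$ Lemma \ref{lem:BV} gives $|I_1|\le r_1\|\nabla\mu_m\|_1\le C\exp(Cs-s^{5/4})$.

$\bullet$ Proposition \ref{prop:gap} and \eqref{eq:use} give $|I_2|\le Cs^{-c}$.

$\bullet$ Let $\B_R$ contain the support of $\vartheta$, and let $g=\phi_{r_0}*(\1_{\B_R}\mu_m)$. By \eqref{eq:use}, we have $\|g-\phi_{r_0}*\mu_m\|_1\le Cs^{-c}$. Moreover $g$ is supported in $\B_{R+1}$ and $\|g\|_{4,1}\le Cr_0^{-4}=Cs$. Proposition \ref{prop:long}(b) gives $|g(h)-gP_{s,t}f|\le Cs^{-\kappa/2}$, and \eqref{HA} then yields $|I_3|\le Cs^{-c}$.

These bounds are uniform in $f$, their exponents do not depend on $\mu_0$, and $s\ge t^{1/3}$. This proves the rate. A general density is an $L^1$ limit of regular ones. Since $Q_{0,t}$ contracts $\|\cdot\|_1$, the convergence extends to it.

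(b) Let $p=\mu_0^{\rm sing}(\R^d)$. The measure $\mu_0^{\rm sing}Q_{0,\Gamma_n}$ is a countable mixture of images of $\mu_0^{\rm sing}$ by diffeomorphisms, so it is singular and has mass $p$. The rest of $\mu_n$ is absolutely continuous, and by (a) its distance to $(1-p)\nu_{a(\Gamma_n)}$ tends to $0$. Hence $\dtv(\mu_n,\nu_{a(\Gamma_n)})\to2p$.
\end{proof}

\section{The bracket condition and the resonant case}\label{sec:ex}

\subsection{Proof of Theorem \ref{thm:ex}(a)}

\begin{proof}
(i) We may assume $\sigma>0$. We use the coordinate $z=\int_0^xdu/\sigma(u)$, which is an analytic diffeomorphism of $\R$. Lifts and brackets are compatible with changes of coordinates, so this does not affect \eqref{HT}. Let $\tilde V(z)=V(x)$ and $\ell(z)=\log\sigma(x)$. Then
\[
\sigma_1=\partial_z,\qquad\sigma_0^a=\beta_a\partial_z,\qquad\beta_a=-\tilde V'+\tfrac{a^2}{2}\ell' .
\]
The lifts of the brackets include $(1,0)$ and, up to sign, $(\beta_a^{(j)},\beta_a^{(j+1)}v)$ for every $j\ge1$. It therefore suffices to find, for each compact interval, an integer $k$ such that $\max_{2\le j\le k}|\beta_a^{(j)}|\ge ca^2$ on it for small $a$.

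If $\tilde V'''$ is not identically zero, then by analyticity some $\tilde V^{(j)}$ with $j\ge3$ is non-zero at each point, and compactness gives the bound. Otherwise $\beta_a^{(j)}=\frac{a^2}{2}\ell^{(j+1)}$ for $j\ge2$. As $\ell$ is bounded and not constant, $\ell'''$ is not identically zero, and the same argument applies to $\ell$.

(ii) We only use brackets of $\sigma_1,\dots,\sigma_d$, which involve neither $a$ nor $V$. Let $(e_i)$ be the canonical basis. We have $\hat\sigma_i(0,v)=(e_i,0)$ and, for $i\ne j$,
\[
[\sigma_i,\sigma_j]=3\delta(x_i^2e_j-x_j^2e_i)+O(|x|^3),\qquad[\sigma_i,[\sigma_i,\sigma_j]]=6\delta x_ie_j+O(|x|^2).
\]
The latter fields vanish at $0$, and their linear parts generate the Lie algebra of traceless matrices. For $d\ge2$, the images of any $v\ne0$ by traceless matrices fill $\R^d$. So the lifts of the brackets span $\R^{2d}$ at $(0,v)$ for every $v\ne0$.

For analytic vector fields, the rank of the generated Lie algebra is constant along their flows \cite{Nag}. The flows of the $\hat\sigma_i$ preserve $\{v\ne0\}$, and they bring any $y$ to $0$ one coordinate at a time. Hence the rank is $2d$ at every $(y,v)$ with $v\ne0$, and \eqref{HT} follows by compactness.

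(iii) The brackets do not depend on $a$. Their linear span contains the constant fields and the fields $D\partial^\beta\nabla V$ with $|\beta|\ge1$. Suppose that $(\omega_1,\omega_2)$ is orthogonal to all the lifts at $(y,v)$, where $v\ne0$. Then $\omega_1=0$, and all the derivatives of $x\mapsto D\omega_2\cdot\nabla^2V(x)v$ vanish at $y$. This analytic function is then constant, so $\omega_2=0$. We conclude by compactness.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ex}(b)}

\begin{proof}
We may take $x^\star=0$ and, keeping only the first coordinate, $d=1$. With $\lambda=h\varsigma^2$ and $\Pi_n=\prod_{k\le n}(1-\lambda\gamma_k)$, the scheme is
\[
\bar Y_{\Gamma_n}=\Pi_n\Big(\bar Y_0+\sum_{k\le n}c_k(\gamma_k)\xi_k\Big),\qquad c_k(\gamma)=\frac{\varsigma\,a(\Gamma_{k-1})\sqrt\gamma}{(1-\lambda\gamma)\Pi_{k-1}} .
\]
Let $\tilde\gamma_k=\bar\gamma k^{-\eta}$. Whatever the choice of $\gamma_j\in[\tilde\gamma_{j+1},\tilde\gamma_j]$ for $j<k$, we have
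\[
c_k(\tilde\gamma_k)-c_k(\tilde\gamma_{k+1})\ge\varsigma\,a(\Gamma_{k-1})\big(\sqrt{\tilde\gamma_k}-\sqrt{\tilde\gamma_{k+1}}\big)e^{\lambda\Gamma_{k-1}}\ge ck^{-2}e^{ck^{1-\eta}}\ge l,
\]
where $l>0$ depends neither on $k$ nor on these choices. By the intermediate value theorem, we can choose inductively $\gamma_k\in[\tilde\gamma_{k+1},\tilde\gamma_k]$ such that $c_k(\gamma_k)\in l\mathbb Z$. This sequence is non-increasing and equivalent to $\tilde\gamma_k$. With $\omega_n=2\pi/(l\Pi_n)$ we get
\[
\E e^{i\omega_n\bar Y_{\Gamma_n}}=\E e^{2\pi i\bar Y_0/l},
\]
which is a non-zero constant when $\bar Y_0$ is Gaussian. On the other hand, $\nu_{a(\Gamma_n)}$ is Gaussian with variance $a(\Gamma_n)^2/(2h)$, and $a(\Gamma_n)\omega_n\to\infty$. So its characteristic function at $\omega_n$ tends to $0$, which proves the claim.
\end{proof}

\appendix
\section{Appendix: proof of \texorpdfstring{\eqref{HA}}{(HA)} for large \texorpdfstring{$A$}{A}}

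\begin{proof}
We use Harris' theorem in the form of \cite{HM}. Let $H\ge0$, and let $P$ be a Markov kernel with $PH\le\theta H+K$, where $\theta<1$. Suppose that the measures $\delta_xP$, for $H(x)\le4K/(1-\theta)$, have a common part of mass $\varepsilon$. Then $P$ contracts differences of probability measures by a factor $1-c\varepsilon$ for the norm $\mu\mapsto\int(1+\varepsilon H/(2K))d|\mu|$, where $c$ only depends on $\theta$.

Let $t$ be large and $H=\jp{x}^2$. By \eqref{eq:mom} and Lemma \ref{lem:dens}(b), this applies to all the kernels $P_{u,u+1}$ with $u\in[t/2,t]$, with the same $\theta$, $K$ and $\varepsilon=ct^{-C_2/A^2}$, where $C_2$ does not depend on $A$. Assume that $A^2\ge4C_2$, and let $t'=t-\lfloor\sqrt t\rfloor$. For $s\le t/2$, using \eqref{eq:mom} and the bounded second moments of the $\nu_a$, we obtain
\[
\|\delta_xP_{s,t}-\nu_{a(t')}P_{t',t}\|_1\le C\jp{x}^2e^{-ct^{1/4}}.
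\]
Since $L_a^*\nu_a=0$, Duhamel's formula gives
\[
\|\nu_{a(t')}P_{t',t}-\nu_{a(t)}\|_1\le\int_{t'}^t\|\partial_u\nu_{a(u)}\|_1du\le\int_{t'}^t\frac{4\nu_{a(u)}(V)}{A^2(u+e)}du\le Ct^{-1/2}.
\]
This proves \eqref{HA} with exponent $1/2$.
\end{proof}

\end{document}
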